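# Uncoded State Forwarding Versus Compression: The Capacity Region of the Gaussian MAC With Degraded Message Sets and Strictly Causal States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-user scalar Gaussian multiaccess channel with an additive white Gaussian state, which both encoders learn strictly causally, and an independent Gaussian noise, which neither encoder learns. The encoders share a common message, and one of them also has an individual message. We determine the entire capacity region, in closed form, for all powers and variances. The optimal scheme does not compress the state. The encoders forward past states uncoded, while the encoder with the individual message repeats its own past signal and dirty-paper codes against the past. We also prove that the single-letter region of Wyner-Ziv binning and noisy network coding, with arbitrary auxiliary variables, misses every optimal rate pair for which the states are needed. Finally, we add a second interference, known noncausally to the encoder with both messages and unknown to the other. We find the capacity region in the limit where this interference is strong. In that regime, strictly causal states increase even the common-message capacity.

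## I. Introduction

Outdated knowledge of a memoryless state is of no use to a single transmitter, but it can be useful to two. Lapidoth and Steinberg [1], [2] showed this with a block Markov scheme in which the encoders jointly send a Wyner-Ziv description of past states. Li, Simeone and Yener [3] obtained further inner bounds from noisy network coding [4]. Zaidi, Piantanida and Shamai [5], [6] found a model in which both forms of compression are optimal. There, the message sets are degraded, the encoder with both messages knows the states noncausally, and the other encoder knows them strictly causally. In the Gaussian version of that model, however, the strictly causal states bring no gain [6].

The picture is less complete when both encoders have to wait for the states. Zaidi and Shamai [7] gave inner and outer bounds for this case. In the outer bound the state description may depend on the individual codeword. In the inner bound it may not, because Encoder 2 does not know that codeword. The bounds meet for a class of channels in which the inputs and the output determine the state. Achievable rates for a related Gaussian relay model appear in [8]. To our knowledge, the capacity region of the Gaussian channel has remained open whenever some of the noise is unknown to the encoders.

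In this paper, we determine this region for the channel $Y=X_1+X_2+S+Z$, with a state $S$ of variance $Q$ and a noise $Z$ of variance $N$. Suppose that the individual message is sent with power $p$, and that state forwarding raises the received power of this layer to $\sigma$. We show that the state then acts as a noise of variance $Qp/\sigma$, and that nothing better is possible. The dependence allowed by the outer bound of [7] can in fact be realized: each encoder sends the part of the description that it knows, and the channel adds the parts. We then return to the question of [5], that of how the state is best compressed. Here, both of the methods compared in [5] are strictly suboptimal wherever the states help.

Several tools are borrowed. The scheme uses dirty paper coding [9] in the lattice form of [10]. Its recursion resembles linear feedback coding [11], and its use of the channel as an adder is in the spirit of hybrid coding [12]. The converse uses the auxiliary variable of [6], [7] and the doubling method of Geng and Nair [13]. El Gamal, Gohari and Nair [14] applied that method to functionals of the same kind to obtain upper bounds for Gaussian relay channels. We do not settle the general discrete memoryless problem, nor the capacity region with two individual messages.

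## II. System Model and Definitions

The channel output at time $i$ is
$$Y_i=X_{1,i}+X_{2,i}+S_i+Z_i. \tag{1}$$
The sequences $(S_i)$ and $(Z_i)$ are independent and i.i.d., with laws $\mathcal N(0,Q)$ and $\mathcal N(0,N)$. The common message $W_c$ and the individual message $W_1$ are uniform, and independent of each other and of these sequences. We assume $P_1,P_2,Q,N>0$. Logarithms are natural, and auxiliary variables take values in standard Borel spaces.

**Definition 1.** A code of length $n$ consists of encoding maps
$$X_{1,i}=\phi_{1,i}(W_c,W_1,S^{i-1}),\qquad X_{2,i}=\phi_{2,i}(W_c,S^{i-1}),$$
with $\frac1n\sum_i\mathbb E X_{k,i}^2\le P_k$ for $k=1,2$, and a decoder that estimates $(W_c,W_1)$ from $Y^n$. Its rates $R_c$ and $R_1$ are the logarithms of the two message set sizes, divided by $n$.

The capacity region is the closure of the set of rate pairs at which the average error probability can be made arbitrarily small.

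## III. Memoryless Gaussian Case

### A. Capacity Region

For $0\le p\le P_1$ and $\sigma\ge p$, let
$$\Sigma(p)=p+\big(\sqrt{P_1-p}+\sqrt{P_2}\big)^2,$$
$$r(p,\sigma)=\frac12\log\Big(1+\frac{p}{N+Qp/\sigma}\Big),\qquad \bar r(p,\sigma)=r(p,\sigma)+\frac12\log\frac{\Sigma(p)+Q+N}{\sigma+Q+N},$$
with $r(0,\sigma)=0$. Let $\mathcal C$ be the set of nonnegative pairs $(R_c,R_1)$ satisfying
$$R_1\le r(p,\sigma),\qquad R_c+R_1\le\bar r(p,\sigma) \tag{2}$$
for some $0\le p\le P_1$ and $p\le\sigma\le\Sigma(p)$. Let $\mathcal C_0$ be the subset obtained with $\sigma=p$. This is the classical capacity region for encoders with no state information.

It is convenient to write
$$f^*(\sigma)=\frac12\log\frac{\sigma+Q+N}{Q},\qquad g^*(p,\sigma)=f^*(\sigma)-r(p,\sigma),$$
so that $\bar r(p,\sigma)=f^*(\Sigma(p))-g^*(p,\sigma)$.

**Proposition 1.**

1. As $\sigma$ goes from $p$ to $\infty$, $g^*(p,\sigma)$ increases strictly and continuously from $\frac12\log(1+N/Q)$ to $\infty$.
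2. The set $\mathcal C$ is compact, and it is unchanged if the constraint $\sigma\le\Sigma(p)$ is dropped.
3. $\mathcal C_0\subsetneq\mathcal C$.

*Proof.* For $\sigma>0$, a direct computation gives
$$e^{2g^*(p,\sigma)}=1+\frac NQ\Big(1+\frac{\sigma-p}{p+N+Qp/\sigma}\Big), \tag{3}$$
which proves the first claim. Compactness follows from the continuity of $r$. If $\sigma>\Sigma(p)$, then $\bar r(p,\sigma)\le\bar r(p,\Sigma(p))=r(p,\Sigma(p))$. Hence a pair satisfying (2) with such a $\sigma$ also satisfies it with $\sigma=\Sigma(p)$. Finally, $(0,r(P_1,P_1+P_2))$ lies in $\mathcal C\setminus\mathcal C_0$. $\square$

Our main result is the following.

**Theorem 1.** The capacity region of the Gaussian channel (1), with degraded message sets and states known strictly causally at both encoders, is $\mathcal C$. In particular, the largest individual rate is
$$C_1=\max_{0\le\rho<1}\frac12\log\left(1+\left[\frac{N}{(1-\rho^2)P_1}+\frac{Q}{P_1+P_2+2\rho\sqrt{P_1P_2}}\right]^{-1}\right). \tag{4}$$

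*Remark 1.* In the scheme below, the decoder receives a signal $\mathbf u_b$ in block $b$, besides the common codeword. Apart from a fresh term, $\mathbf u_{b+1}$ is a multiple of $\mathbf s_b-(Q/\sigma)\mathbf u_b$. This combination plays the role of the state description. It involves the individual signal, which Encoder 2 never learns. In steady state it is uncorrelated with the output of block $b$, so no power is spent on what the decoder could predict linearly.

**Proof of Achievability:**

Fix $0<p\le P_1$ and $p\le\sigma\le\Sigma(p)$. The case $p=0$ follows by closure. Since Encoder 1 can send common bits as individual bits, it suffices to achieve $(R_c,R_1)=(\bar r-r,\,r)$. Define $a\in[0,1)$, $c$, $\nu$ and $\gamma$ by
$$\frac{a^2}{1-a^2}=\frac{Q(\sigma-p)}{\sigma^2},\qquad c=\frac{a\sigma}{Q},\qquad \nu=(1-a^2)p,\qquad \gamma=\frac{\sqrt{P_1-p}}{\sqrt{P_1-p}+\sqrt{P_2}}. \tag{5}$$
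Also set $\omega=\nu(N/p+Q/\sigma)$ and $\tau=\nu/(\nu+\omega)$. The *power* of a vector is its expected squared norm per coordinate.

Let $\Lambda\subset\mathbb R^\ell$ be a lattice such that a vector uniform on its Voronoi cell $\mathcal V$ has power $\nu$. The lattices can be chosen so that
$$\tfrac1\ell\log\operatorname{vol}(\mathcal V)\to\tfrac12\log(2\pi e\nu)\qquad\text{as }\ell\to\infty, \tag{6}$$
see [15]. Time is divided into $L$ frames, each made of $B$ blocks of length $\ell$.

**Codebook Generation:**

1. Draw a codeword of length $LB\ell$ for each common message, with i.i.d. $\mathcal N(0,\Sigma(p)-\sigma)$ entries.
2. Split $W_1$ into $B$ submessages. For each value of submessage $b$, draw a word of $L$ independent symbols uniform on $\mathcal V$. One symbol is used in block $b$ of each frame.
3. For every block of every frame, draw an independent dither uniform on $\mathcal V$.

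**Encoding:** We describe one frame. In block $b$, let $\mathbf t_b$, $\mathbf m_b$ and $\mathbf e_b$ be the common codeword segment, the individual symbol and the dither. Let $\mathbf s_b$ and $\mathbf z_b$ be the state and the noise. Start from $\mathbf x_0=\mathbf d_0=\mathbf s_0=\mathbf 0$, and write $\mathbf u_b=\mathbf x_b+\mathbf d_b$. Both encoders compute
$$\mathbf d_b=a\mathbf d_{b-1}-c\,\mathbf s_{b-1}.$$
Encoder 1 also computes
$$\boldsymbol\xi_b=\big[\mathbf m_b+\mathbf e_b-\tau(a\mathbf u_{b-1}-c\,\mathbf s_{b-1})\big]\bmod\Lambda,\qquad \mathbf x_b=a\mathbf x_{b-1}+\boldsymbol\xi_b. \tag{7}$$
Encoder 1 sends $\mathbf x_b+\gamma(\mathbf d_b+\mathbf t_b)$, and Encoder 2 sends $(1-\gamma)(\mathbf d_b+\mathbf t_b)$. Only states from earlier blocks are used.

Given the codebooks, the messages, all states and noises, and the earlier dithers, $\boldsymbol\xi_b$ is uniform on $\mathcal V$. Thus the $\boldsymbol\xi$'s are i.i.d., with mean zero and power $\nu$, and they are independent of the codebooks, messages, states and noises.

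It follows that $\mathbf x_b$, $\mathbf d_b$ and $\mathbf t_b$ are independent. Their powers are at most $\nu/(1-a^2)=p$, $c^2Q/(1-a^2)=\sigma-p$ and $\Sigma(p)-\sigma$. Both power constraints therefore hold. The output of block $b$ is $\mathbf t_b+\tilde{\mathbf y}_b$, where
$$\tilde{\mathbf y}_b=\mathbf u_b+\mathbf s_b+\mathbf z_b,\qquad \mathbf u_b=a\mathbf u_{b-1}-c\,\mathbf s_{b-1}+\boldsymbol\xi_b. \tag{8}$$

**Decoding:**

*Step (a):* The decoder treats $\tilde{\mathbf y}$ as noise. This noise is independent of the common codeword, is i.i.d. across frames, and has power at most $\sigma+Q+N$. For a white Gaussian input, white Gaussian noise minimizes the mutual information at a given noise power. So $W_c$ is decoded reliably as $L\to\infty$ if
$$R_c<\frac12\log\Big(1+\frac{\Sigma(p)-\sigma}{\sigma+Q+N}\Big)=\bar r-r.$$
The decoder subtracts the common codeword. If $\sigma=\Sigma(p)$, this step is omitted.

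*Step (b):* In each frame, the decoder forms
$$\mathbf v_b=(1-a^2)\sum_{k=0}^{B-b}a^k\tilde{\mathbf y}_{b+k}.$$
For the analysis, continue (8) beyond block $B$ with fresh independent variables. Then $\mathbf v_b=\mathbf u_b+\mathbf n_b-\boldsymbol\delta_b$, where $\boldsymbol\delta_b=(1-a^2)\sum_{k>B-b}a^k\tilde{\mathbf y}_{b+k}$ and
$$\mathbf n_b=\sum_{k\ge1}a^k\boldsymbol\xi_{b+k}+(1-a^2-ac)\sum_{k\ge0}a^k\mathbf s_{b+k}+(1-a^2)\sum_{k\ge0}a^k\mathbf z_{b+k}.$$
The power of $\boldsymbol\delta_b$ is at most $4a^{2(B-b+1)}(\sigma+Q+N)$. By (5), $1-a^2-ac=(1-a^2)p/\sigma$. Hence $\mathbf n_b$, which is independent of $\boldsymbol\xi_b$, has power
$$a^2p+(1-a^2)\Big(\frac{Qp^2}{\sigma^2}+N\Big)=\nu\Big(\frac{Q(\sigma-p)}{\sigma^2}+\frac{Qp}{\sigma^2}+\frac Np\Big)=\omega.$$

*Step (c):* By (7) and (8),
$$[\tau\mathbf v_b-\mathbf e_b]\bmod\Lambda=\big[\mathbf m_b+\tau\mathbf n_b-(1-\tau)\boldsymbol\xi_b-\tau\boldsymbol\delta_b\big]\bmod\Lambda.$$
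For fixed $b$, this is an additive channel modulo $\Lambda$ whose noise is i.i.d. across frames and independent of the input. As $B-b\to\infty$, the noise power before reduction modulo $\Lambda$ tends to
$$\tau^2\omega+(1-\tau)^2\nu=\frac{\nu\omega}{\nu+\omega}.$$
Reduction modulo $\Lambda$ does not increase differential entropy. With uniform input, the mutual information per coordinate is therefore at least
$$\frac1\ell\log\operatorname{vol}(\mathcal V)-\frac12\log\Big(2\pi e\frac{\nu\omega}{\nu+\omega}\Big)-o(1),$$
where $o(1)$ vanishes as $B-b\to\infty$. Let $L$, then $B$, then $\ell$ grow. By (6), every $R_1<\frac12\log(1+\nu/\omega)=r(p,\sigma)$ is achieved.

It remains to fix the codebooks and dithers. The inputs are i.i.d. across frames, so their empirical powers converge in $L^1$ as $L\to\infty$. After an arbitrarily small power back-off, some realization has small error probability and meets both constraints. $\square$

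The converse rests on an extremal inequality. Let $Z\sim\mathcal N(0,N)$ be independent of $(X,S,V)$, and define
$$f=h(X+S+Z|V)-h(S|V),$$
$$g=h(S+Z|X,V)-h(S|X,V)=I(Z;S+Z,X,V). \tag{9}$$

**Lemma 1.** Let $0<p\le\sigma$ and $\eta=p/\sigma$. There are constants $0<\alpha<\beta$, continuous in $(p,\sigma)$, with the following property. If $S$ is Gaussian with any positive variance, $\mathbb EX^2<\infty$ and $I(S;X,V)<\infty$, then
$$\alpha\big(f-f^*(\sigma)\big)-\beta\big(g-g^*(p,\sigma)\big)\le\mathbb E(X+\eta S)^2-(p+\eta^2Q). \tag{10}$$

The variables $X$, $S$ and $V$ may be arbitrarily dependent. The proof is in the Appendix.

**Proof of the Converse:**

*Step (a): A single-letter bound.* Call $(T,V,X_1,X_2,S)$ *admissible* if:

- $T$ is a function of $V$, and $X_2$ is a function of $T$;
- $S\sim\mathcal N(0,Q)$ is independent of $(T,X_1)$;
- $\mathbb EX_k^2\le P_k$ for $k=1,2$, and $I(S;X_1,V)<\infty$.

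Let $Y=X_1+X_2+S+Z$, with $Z$ independent of the tuple. Put $X=X_1-\mathbb E[X_1|T]$ and $p=\mathbb EX^2$, and define $f,g$ by (9).

We have $g\ge I(Z;S+Z)=\frac12\log(1+N/Q)$. By Proposition 1, there is $\sigma\ge p$ with $g=g^*(p,\sigma)$. We claim that
$$f-g\le r(p,\sigma),\qquad h(Y)-h(S)-g\le\bar r(p,\sigma). \tag{11}$$
If $p=0$, then $f=g$ and the first inequality holds. If $p>0$, the right side of (10) is zero because $X$ and $S$ are independent. Thus $f\le f^*(\sigma)$, which is the first inequality.

For the second, $X$ is orthogonal to functions of $T$, and $\mathbb E[X_1|T]$ has power at most $P_1-p$. So $\mathbb E(X_1+X_2)^2\le\Sigma(p)$, and $h(Y)-h(S)\le f^*(\Sigma(p))$.

*Step (b): Reduction to one letter.* Fix a code, and write $W=(W_c,W_1)$. All entropies below are finite, because $Z$ is nondegenerate and $I(S^n;Y^n|W)\le h(Y^n)-h(Z^n)<\infty$. For $M\in\{W_c,W\}$, telescoping $h(S^{i-1},Y_i^n|M)$ gives
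$$h(Y^n|M)-h(S^n)=\sum_{i=1}^n\Big[h(Y_i|M,S^{i-1},Y_{i+1}^n)-h(S_i|M,S^{i-1},Y_{i+1}^n)\Big]. \tag{12}$$

Let $J$ be an independent uniform time index. Set
$$T=(J,W_c,S^{J-1}),\qquad V=(T,Y_{J+1}^n),$$
and take $X_1,X_2,S,Z$ at time $J$. This tuple is admissible. In particular, $Z_J$ is independent of it, because the inputs do not depend on the noise.

For $M=W_c$, the right side of (12) equals $nf$. For $M=W$, it equals $nI(Z;S+Z,W_1,V)$. This is at least $ng$, since $X$ is a function of $(W_1,V)$. Using also $h(Y^n)\le nh(Y)$, we obtain
$$\tfrac1nI(W_1;Y^n|W_c)\le f-g,\qquad \tfrac1nI(W;Y^n)\le h(Y)-h(S)-g.$$
By (11) and Proposition 1,
$$\big(\tfrac1nI(W_c;Y^n),\ \tfrac1nI(W_1;Y^n|W_c)\big)\in\mathcal C. \tag{13}$$
Fano's inequality completes the converse. Formula (4) follows by taking $\sigma=\Sigma(p)$ and $p=(1-\rho^2)P_1$. $\square$

*Remark 2.* The proof of (13) does not use that the messages are discrete or uniform. It only needs them to be independent of $(S^n,Z^n)$.

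### B. Wyner-Ziv Binning and Noisy Network Coding Are Not Optimal

Let $\mathcal R_{\rm cf}$ be the closure of the set of nonnegative pairs satisfying
$$R_1\le I(X_1;Y|V,T),\qquad R_c+R_1\le I(V,T,X_1;Y)-I(V,T,X_1;S) \tag{14}$$
for some law $P_SP_{T,X_1}P_{V|S,T}$, with $X_2$ a function of $T$ and $\mathbb EX_k^2\le P_k$. For $T=X_2$, this is the compression inner bound of [7]. There it is obtained by Wyner-Ziv binning under one more constraint, and by noisy network coding without that constraint. A general $T$ includes time sharing. The inputs and auxiliary variables need not be Gaussian.

**Theorem 2.** For the channel (1), if $(R_c,R_1)\in\mathcal R_{\rm cf}\setminus\mathcal C_0$, then $(R_c+\epsilon,R_1+\epsilon)\in\mathcal C$ for some $\epsilon>0$. Thus $\mathcal R_{\rm cf}$ contains no maximal point of $\mathcal C$ outside $\mathcal C_0$. In particular, its largest individual rate is strictly less than $C_1$.

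*Remark 3.* With Gaussian variables, no time sharing and $R_c=0$, compression leaves a residual state variance of $Q(p+N)/(\Sigma(p)+N)$. The scheme of Theorem 1 leaves $Qp/\Sigma(p)$. To handle arbitrary auxiliaries, we show that a small correlation yields a first-order gain at a second-order cost. An effect of this type is used in [16] for relay networks with a cooperation link.

We need the following continuity property [13], [17].

**Fact 1.** Suppose that $A_k\to A$ in distribution, with bounded second moments, and let $G$ be an independent nondegenerate Gaussian vector. Then $h(A_k+G)\to h(A+G)$.

**Proof of Theorem 2:** Take a sequence of laws whose rate pairs converge to $(R_c,R_1)$. After absorbing $T$ into $V$, each law is admissible. Associate $X,p,\sigma,f,g$ with it as in the converse. Since $X$ and $S$ are independent given $V$, the right sides of (14) are $f-g$ and $h(Y)-h(S)-g$.

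The second of these is nonnegative, so $g$ is bounded along the sequence. By (3), so is $\sigma$. Pass to a subsequence with $(p,\sigma)\to(p_0,\sigma_0)$. By (11),
$$R_1\le r(p_0,\sigma_0),\qquad R_c+R_1\le\bar r(p_0,\sigma_0)\le\bar r(p_0,p_0).$$
As the pair is outside $\mathcal C_0$, we have $R_1>r(p_0,p_0)\ge0$. Therefore $\sigma_0>p_0>0$. We show next that $R_1<r(p_0,\sigma_0)$.

*Step (a): A perturbation.* Fix a law in the sequence with $p>0$. Let $\eta,\alpha,\beta$ be as in Lemma 1, and put $\theta=\alpha/\beta\in(0,1)$. Let $G,G'$ be independent standard normal variables, independent of $(V,S,Z)$. Since $X$ is independent of $(V,S)$ given $T$, we may realize it as $X=\varphi_T(G)$ with $\varphi_T$ nondecreasing. For $t>0$, define
$$X'=X-\sqrt{(1-\theta)t}\,G,\qquad S'=S+\sqrt{(1-\theta)t}\,G+\sqrt{\theta t}\,G'.$$
Let $f',g'$ be the quantities (9) for $(X',S',V)$.

The function $H(t)=h(S+\sqrt t\,G'|V)$ is concave on $[0,\infty)$, by de Bruijn's identity and the monotonicity of Fisher information. Put $\Delta=H(t)-H(0)$. Since $X'+S'=X+S+\sqrt{\theta t}\,G'$, we have
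$$f'\ge f-\Delta.$$
Since $X'$ is a function of $(G,V)$,
$$g'\le H(N+\theta t)-H(\theta t)\le g+\frac{\theta t}{2N}-\theta\Delta.$$
Here we used $g=H(N)-H(0)$, concavity, and $H(N+\theta t)-H(N)\le\frac12\log(1+\theta t/N)$. Moreover,
$$\mathbb E(X'+\eta S')^2\le p+\eta^2Q-2(1-\eta)\sqrt{(1-\theta)t}\;\mathbb E[XG]+t.$$
Apply Lemma 1 to $(X',S',V)$. The terms in $\Delta$ cancel, and we obtain
$$\alpha\big(f^*(\sigma)-f\big)\ge2(1-\eta)\sqrt{(1-\theta)t}\;\mathbb E[XG]-\Big(1+\frac{\alpha}{2N}\Big)t. \tag{15}$$

*Step (b): The gain is uniform.* Let $\tilde X=X-\varphi_T(0)$. Because $\varphi_T(0)$ is a conditional median of $X$, the second moments of $\tilde X$ are bounded along the sequence. Also $\mathbb E[XG]=\mathbb E|\tilde XG|$.

If this tended to zero along a subsequence, then $\tilde X$ would tend to zero in probability. Fact 1 would give
$$I(X_1;Y|V)\le I(X;X+Z|T)\le h(\tilde X+Z)-h(Z)\to0,$$
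contradicting $R_1>0$. So $\liminf\mathbb E[XG]>0$.

The constants $\alpha,\eta,\theta$ converge, and the limits of $\eta$ and $\theta$ are below $1$. For a small fixed $t$, (15) therefore bounds $f^*(\sigma)-f$ away from zero. Since $f-g=r(p,\sigma)-(f^*(\sigma)-f)$, we get $R_1<r(p_0,\sigma_0)$.

Now decrease $\sigma_0$ slightly. The bound on $R_1$ remains strict, and $\bar r$ increases strictly. Both inequalities in (2) are then strict, and Proposition 1 gives the result. $\square$

### C. Strictly Causal States Can Increase the Common-Message Capacity

Strictly causal states do not increase the common-message capacity of (1). Nor do they when Encoder 1 knows the whole state noncausally [6]. The conclusion changes when the state has one component of each kind.

Add to (1) an independent i.i.d. interference $S_{0,i}\sim\mathcal N(0,Q_0)$, known noncausally at Encoder 1 and unknown at Encoder 2. Both encoders still learn $S$ strictly causally. Without that knowledge, this is the model of [18].

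**Theorem 3.** For this channel, every pair with $R_c+R_1\le C_1$ is achievable, and every achievable pair satisfies
$$R_c+R_1\le C_1+\frac12\log\frac{(\sqrt{Q_0}+\sqrt{P_1}+\sqrt{P_2})^2+Q+N}{Q_0}. \tag{16}$$
Hence, as $Q_0\to\infty$, the capacity region tends to the triangle $R_c+R_1\le C_1$. For all large $Q_0$, the strictly causal knowledge of $S$ strictly increases the common-message capacity.

**Proof:** Use the scheme of Theorem 1 with $\sigma=\Sigma(p)$, and send both messages as the individual message. The statistic $\mathbf v_b$ now contains the extra term $(1-a^2)\sum_{k=0}^{B-b}a^k\mathbf s_{0,b+k}$. Encoder 1 knows this term in advance and adds it to $a\mathbf u_{b-1}-c\,\mathbf s_{b-1}$ in (7). The rest of the analysis is unchanged.

For the converse, let $\tilde Y^n=Y^n-S_0^n$ and $W=(W_c,W_1)$. Then
$$h(Y^n|W)=h(S_0^n)+h(\tilde Y^n|W,S_0^n)-h(\tilde Y^n|W,Y^n)\ge h(S_0^n)-I(S_0^n;\tilde Y^n|W).$$
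Consequently,
$$I(W;Y^n)\le h(Y^n)-h(S_0^n)+I(S_0^n;\tilde Y^n|W).$$
Now $\tilde Y^n$ is the output of (1), with $W$ acting as the common message and $S_0^n$ as the individual message. By (13) and Remark 2, the last term is at most $nC_1$. Bounding $h(Y^n)$ through the output power gives (16).

If the encoders do not know $S$, the last term is at most $\frac n2\log(1+P_1/(Q+N))$. This is strictly less than $nC_1$, which proves the final claim. $\square$

## Appendix: Proof of Lemma 1

Write $m=1-\eta$, $\lambda=e^{2f}$ and $\kappa=e^{2g}$. For $f\in\mathbb R$ and $g>0$, define
$$\Psi(f,g)=\frac{N}{\kappa-1}\Big(\lambda-2m+\frac{\kappa m^2}{\lambda}\Big).$$
In this appendix, $Y=X+S+Z$.

*Step (a): The constants.* Differentiation gives $\Psi_{ff}=4N(\lambda+\kappa m^2/\lambda)/(\kappa-1)>0$ and
$$\Psi_{ff}\Psi_{gg}-\Psi_{fg}^2=\frac{16N^2\kappa(\lambda-m)^2(\lambda-\kappa m)^2}{\lambda^2(\kappa-1)^4}\ge0.$$
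So $\Psi$ is convex. At the point $(f^*,g^*)=(f^*(\sigma),g^*(p,\sigma))$, set
$$\alpha=\Psi_f=\frac{2N(\lambda^2-\kappa m^2)}{\lambda(\kappa-1)},\qquad \beta=-\Psi_g=\frac{2N\kappa(\lambda-m)^2}{\lambda(\kappa-1)^2}.$$
At that point $\lambda>\kappa>1>m\ge0$. Hence $\alpha>0$, and
$$\beta-\alpha=\frac{2N(\lambda-\kappa m)^2}{\lambda(\kappa-1)^2}>0.$$

To evaluate $\Psi$ there, put $a_1=\sigma+N+\eta Q$ and $a_2=p+N+\eta Q$. Then $N/(\kappa-1)=Qa_2/a_1$ by (3), and $\kappa/\lambda=1-p/a_2$. Since $\eta a_2+mp=\eta a_1$,
$$\Psi(f^*,g^*)=a_2-\frac{mQ(\eta a_2+mp)}{a_1}=p+\eta^2Q+N. \tag{17}$$

*Step (b): Gaussian pairs.* Let $(X,S)$ be a nondegenerate Gaussian pair, and let $V$ be constant. Put $D=\operatorname{Var}(S|X)=N/(\kappa-1)$. Let $u$ and $y$ be the covariances of $S$ and $Y$ with $X/\sqrt{\operatorname{Var}X}$. Then $\operatorname{Var}S=D+u^2$ and $\operatorname{Var}Y=\kappa D+y^2$, so $D(\lambda-\kappa)=y^2-\lambda u^2$. Also,
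$$\operatorname{Var}(Y-mS)=(y-mu)^2+D(\kappa-2m+m^2).$$
Therefore
$$\operatorname{Var}(Y-mS)-\Psi(f,g)=(y-mu)^2-(y^2-\lambda u^2)\Big(1-\frac{m^2}\lambda\Big)=\frac{(\lambda u-my)^2}{\lambda}\ge0.$$
Since $Y-mS=X+\eta S+Z$, this gives $\Psi(f,g)\le\mathbb E(X+\eta S)^2+N$. By convexity and (17),
$$\alpha f-\beta g-\mathbb E(X+\eta S)^2\le c_0,\qquad\text{where } c_0=\alpha f^*-\beta g^*-p-\eta^2Q. \tag{18}$$
This is (10) for Gaussian pairs.

*Step (c): A regularized problem.* Fix $\delta,\epsilon>0$. Let $\mathcal A_\delta$ be the class of laws of $A=(X,S)=A_0+\sqrt\delta\,G$, where $\mathbb E|A_0|^2<\infty$ and $G$ is an independent standard normal vector in $\mathbb R^2$. With a further independent standard normal $Z'$, put
$$\tilde A=(X+\sqrt\epsilon\,Z',\,Y),\qquad \bar Z=(Z',Z).$$
Thus $\tilde A$ is a unimodular linear image of $A$ plus nondegenerate Gaussian noise, and $h(\tilde A)-h(A)=I(\bar Z;\tilde A)\ge0$. Define
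$$\Phi(A)=\alpha[h(Y)-h(S)]-\beta[h(\tilde A)-h(A)]-\mathbb E(X+\eta S)^2-\epsilon h(S)-\epsilon\,\mathbb E|A|^2.$$

On $\mathcal A_\delta$ we have $h(S)\ge\frac12\log2\pi e\delta$, while $h(Y)$ grows at most logarithmically in $\mathbb E|A|^2$. So $\Phi$ is bounded above, and a maximizing sequence has bounded second moments. Along a subsequence, $A_0$ converges in distribution. The entropies converge by Fact 1, and the quadratic moments are lower semicontinuous. Hence the supremum $\Phi^*$ is attained.

*Step (d): A maximizer is Gaussian.* Take two independent copies of a maximizer, with their noises. Give index 1 to their sum divided by $\sqrt2$, and index 2 to their difference divided by $\sqrt2$. This rotation preserves joint entropies, the total quadratic terms, and the joint law of the Gaussian noises. We have
$$h(Y_1,Y_2)-h(S_1,S_2)=[h(Y_1|Y_2)-h(S_1|Y_2)]+[h(Y_2|S_1)-h(S_2|S_1)],$$
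$$h(S_1,S_2)=h(S_1|Y_2)+h(S_2|S_1)+I(S_1;Y_2),$$
and
$$\begin{aligned}h(\tilde A_1,\tilde A_2)-h(A_1,A_2)&=I(\bar Z_1;\tilde A_1,\tilde A_2)+I(\bar Z_2;\tilde A_2,A_1)\\&=[h(\tilde A_1|Y_2)-h(A_1|Y_2)]+[h(\tilde A_2|S_1)-h(A_2|S_1)]+D_1+D_2,\end{aligned}$$
where
$$D_1=I(A_1;\tilde A_2|\tilde A_1,Y_2),\qquad D_2=I(A_2;A_1|\tilde A_2,S_1).$$
The last identity uses that $\bar Z_j$ and $A_j$ determine each other given $\tilde A_j$.

The conditional laws of $A_1$ given $Y_2$, and of $A_2$ given $S_1$, belong to $\mathcal A_\delta$. Applying $\Phi\le\Phi^*$ to them yields
$$2\Phi^*\le2\Phi^*-\beta(D_1+D_2)-\epsilon I(S_1;Y_2).$$
Thus $D_1=D_2=I(S_1;Y_2)=0$.

Given $Y_2$, the chain $\tilde A_2\leftrightarrow A_1\leftrightarrow\tilde A_1$ holds by construction, and $\tilde A_2\leftrightarrow\tilde A_1\leftrightarrow A_1$ holds because $D_1=0$. So the conditional law of $\tilde A_2$ is both a function of $A_1$ and a function of $\tilde A_1$. The pair $(A_1,\tilde A_1)$ has an everywhere positive conditional density, so these functions are constant. Hence $A_1\leftrightarrow Y_2\leftrightarrow\tilde A_2$. In the same way, $D_2=0$ gives $A_1\leftrightarrow S_1\leftrightarrow\tilde A_2$. It follows that
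$$I(A_1;\tilde A_2)=I(A_1;Y_2)=I(S_1;Y_2)=0.$$

Dividing by the characteristic function of the Gaussian noise shows that $A_1$ and $A_2$ are independent. By the Kac–Bernstein theorem, two independent variables whose sum and difference are independent are Gaussian. Applied to every linear functional, it shows that the maximizer is Gaussian.

For every law in $\mathcal A_\delta$,
$$0\le h(\tilde A)-h(X,Y)\le\epsilon/\delta. \tag{19}$$
Indeed, the difference is $I(Z';\tilde A)\le I(Z';\tilde A|A_0)\le\frac12\log(1+2\epsilon/\delta)$. Since $g=h(X,Y)-h(A)$, (18) and (19) give
$$\Phi^*\le c_0-\tfrac\epsilon2\log2\pi e\delta.$$

*Step (e): Removing the regularization.* Let $(X,S,V)$ be as in the lemma. Put $(X_\delta,S_\delta)=(X,S)+\sqrt\delta\,G$, and let $f_\delta,g_\delta$ be the corresponding quantities (9). Apply the last bound to the conditional laws given $V$, and average. Using (19) and letting $\epsilon\to0$, we get
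$$\alpha f_\delta-\beta g_\delta-\mathbb E(X_\delta+\eta S_\delta)^2\le c_0.$$
By data processing, $g_\delta\le g$. Also $h(X_\delta+S_\delta+Z|V)\ge h(Y|V)$. Finally, $h(S_\delta|V)=h(S_\delta)-I(S_\delta;V)$. Since $S$ is Gaussian and mutual information is lower semicontinuous, $\limsup_{\delta\to0}h(S_\delta|V)\le h(S|V)$. So $\liminf_{\delta\to0}f_\delta\ge f$, and letting $\delta\to0$ proves (10). $\square$
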